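# The Sample Complexity of Learning a Curve from Its Intersections with Random Lines

Claude

*Autonomous unpublished manuscript*

***Abstract*—An unknown curve in the unit square has length at most $L$ and turn at most $K$, and a learner is told how many times it meets each of $m$ random lines. Kulkarni, Mitter, Tsitsiklis, and Zeitouni showed that on the order of $K^6L^3\epsilon^{-5}\log(1/\epsilon)$ lines suffice to learn the curve to accuracy $\epsilon$. We determine the exact order. For fixed confidence, $L\le 1+K$, and small $\epsilon$, the number of lines that is necessary and sufficient is $K(1+K)^{1/4}L^{1/2}\epsilon^{-3/2}\log^{1/4}(1/\epsilon)$, up to constants independent of $K$, $L$, and $\epsilon$. The fractional power of the logarithm comes from Kakeya sets. We also determine the order of the metric entropy of the class.**

***Index Terms*—Crofton formula, curves of bounded turn, Kakeya sets, PAC learning, sample complexity.**

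## I. Introduction

In many reconstruction problems, each observation is a functional of the unknown object rather than its value at a point. Kulkarni, Mitter, Tsitsiklis, and Zeitouni [12] brought such generalized samples into the probably approximately correct (PAC) model. Their main theorem concerns plane curves of length at most $L$ and turn (total absolute curvature) at most $K$. A sample is a random line labeled with the number of times it meets the curve, and the error of a hypothesis is the mean absolute error of its intersection counts. They proved that accuracy $\epsilon$ and confidence $1-\delta$ are attained with a sample size of order

$$K^6L^3\epsilon^{-5}\log(1/\epsilon)+K^4L^2\epsilon^{-4}\log(1/\delta).$$

This distance between curves goes back to Steinhaus [18], and Richardson [14], [15] studied how intersection counts determine a curve. We know of no later improvement of the sample size. Much more is known about convex sets in the plane. Their metric entropy has order $\epsilon^{-1/2}$ [4], and they can be estimated from $m$ uniform points at the optimal rate $m^{-2/3}$ (see [5]). This suggests that $\epsilon^{-3/2}$ samples might suffice for curves of bounded turn.

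We show that the exponent $3/2$ is right, but that $O(\epsilon^{-3/2})$ samples are not enough. For fixed $\delta$, the sample complexity has order

$$K(1+K)^{1/4}\min(L,1+K)^{1/2}\;\frac{\log^{1/4}(1/\epsilon)}{\epsilon^{3/2}}.$$

The upper bound is attained by a learner whose output belongs to the class. The lower bound holds even for learners that output arbitrary functions on the set of lines.

The logarithm has the following source. A small local change of a curve alters the counts on a thin set of lines, which we call a tile. Tiles from different parts of a nonconvex curve can overlap like the tubes of a Kakeya set, and a single label then reports only the sum of many changes. The upper bound controls this overlap by Córdoba's $L^2$ argument [7], using tiles with the parabolic scaling familiar from curvelets [6]. It then applies the one-inclusion method of Haussler, Littlestone, and Warmuth [10], with margins handled as by Bartlett and Long [3]. The lower bound needs Kakeya sets of optimal logarithmic size [11]. We take from Babichenko, Peres, Peretz, Sousi, and Winkler [2] the idea of generating them with a Cauchy process. The entropy count in the lower bound is related to the one used for coin weighing [9].

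Section II fixes the model, and Section III proves two general lemmas on learning. Section IV applies them to curves and arrives at the main result, Theorem 3.

## II. The Learning Problem and Some Standard Results

Let $X$ be the unit square. Write a line as $\ell=\{p:p\cdot u=r\}$, where $u=(\cos\phi,\sin\phi)$, $0\le\phi<\pi$, and $r\in\mathbb R$. The uniform probability measure on the set $\tilde X$ of lines meeting $X$ is $dP=\frac14\,dr\,d\phi$. Integrals and norms refer to $P$ unless stated otherwise.

The turn of a polygonal curve (polygon, for short) is the sum of its exterior angles. The turn of a general curve is the supremum of the turns of its inscribed polygons [1]. For $K,L>0$, let $C_{K,L}$ consist of the curves in $X$ with turn at most $K$ and length at most $L$. Let $f_c(\ell)$ be the number of intersections of $\ell$ with $c$, counted with multiplicity, and put

$$d_P(c,c')=\|f_c-f_{c'}\|_1 .$$

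**Definition 1:** *Sample Complexity:* Let $m^*(\epsilon,\delta)$ be the least $m$ for which some learner has the following property. For every $c\in C_{K,L}$, given $m$ independent lines $\ell_i$ drawn from $P$ and their labels $f_c(\ell_i)$, it returns $\hat c\in C_{K,L}$ such that $d_P(c,\hat c)\le\epsilon$ with probability at least $1-\delta$.

We allow randomized learners, since one extra line can supply the random bits. Confidence $3/4$ can be raised to $1-\delta$ by the usual device: run the learner $O(\log(1/\delta))$ times, and return an output within $2\epsilon$ of more than half of the outputs. The resulting accuracy is $3\epsilon$.

The symbols $\lesssim$, $\gtrsim$, $\asymp$, and $O(\cdot)$ hide absolute constants. The thresholds implicit in "large" and "small" may depend on $K$ and $L$. Logarithms are natural, and

$$V=K^2L.$$

By Crofton's formula [16], $\int f_c$ is half the length of $c$. An inscribed polygon $\hat c$ satisfies $f_{\hat c}\le f_c$ almost everywhere, so polygons are dense in $C_{K,L}$. The class is totally bounded [12, Theorem 6], and therefore has finite covers of every radius consisting of its own polygons.

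For a finite set $S$ of lines and independent uniform signs $\sigma_\ell$, put

$$\operatorname{Rad}(\mathcal A,S)=E\sup_{f\in\mathcal A}\sum_{\ell\in S}\sigma_\ell f(\ell).$$

We use four standard facts.

1. *Sauer's lemma* [17]. A subset of $\{\pm1\}^d$ with more than $\sum_{i<n}\binom di$ elements shatters $n$ coordinates. When $d\ge10n$, it suffices to have $2^{d/2}$ elements.
2. *One-inclusion orientation* [10]. In a subset of $\{\pm1\}^M$ of VC dimension at most $d$, join the vectors that differ in exactly one coordinate. This graph has an orientation with all outdegrees at most $d$.
3. *Contraction* [13]. If $\psi$ is 1-Lipschitz, then $\operatorname{Rad}(\psi\circ\mathcal A,S)\le\operatorname{Rad}(\mathcal A,S)$.
4. *The entropy integral for VC classes* [19, Sections 2.2 and 2.6]. Let $\mathcal G$ be the class of functions with values in $\{-4,\dots,4\}$ that depend only on the signs of some six linear forms in $(u,r)$. This is a bounded VC-subgraph class. Let $|S|=d$, and let $t(g)$ count the lines of $S$ at which $g\ne0$. Then, for $1\le t\le d$,
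$$E\sup_{g\in\mathcal G,\ t(g)\le t}\Big|\sum_{\ell\in S}\sigma_\ell g(\ell)\Big|^2\lesssim t\log(ed/t).$$

Fix $\gamma=1/100$. Summing the last bound over $t=d,d/2,d/4,\dots$, with weights $t^{2\gamma-1}d^{-2\gamma}$, gives a random variable $\xi(S)$ such that

$$\Big|\sum_{\ell\in S}\sigma_\ell g(\ell)\Big|\le\xi(S)\,t(g)^{1/2-\gamma}|S|^\gamma\quad\text{for all }g\in\mathcal G,\qquad E\,\xi(S)^2\lesssim1. \tag{1}$$

## III. Two Results on Learning from Exact Labels

The first result bounds how often the labels of all but one line leave an uncertainty of size $k$ at the remaining line.

**Lemma 1:** Fix lines $\ell_1,\dots,\ell_M$, positive integers $b,n$, and $k>0$. Let $\pi$ be a distribution on a finite family $\mathcal F$ of functions. Suppose that $\mathcal R\subset\mathcal F$ is a union of at most $2^{bn}$ classes $\mathcal A$, each satisfying $\operatorname{Rad}(\mathcal A,S)<kn/4$ for every set $S$ of $n$ of the lines. Draw $f$ from $\pi$. Then draw $f^{(i)}$ from $\pi$ conditioned to agree with $f$ at every $\ell_j$ with $j\ne i$. Then

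$$\sum_{i=1}^M\Pr\big(f,f^{(i)}\in\mathcal R,\ \ k\le|f(\ell_i)-f^{(i)}(\ell_i)|<2k\big)\le320\,bn.$$

*Proof:* For each of the 16 shifts $\vartheta\in\{0,k/2,\dots,15k/2\}$, put

$$\psi(v)=\operatorname{dist}(v-\vartheta,8k\mathbb Z)-2k.$$

Give $v$ the mark $+$ if $\psi(v)\ge k/4$, the mark $-$ if $\psi(v)\le-k/4$, and no mark otherwise. Two numbers whose difference is in $[k,2k)$ receive opposite marks for some shift. Indeed, choose $\vartheta+2k$ within $k/4$ of their midpoint, modulo $8k$.

Fix a shift and let $d=10bn$. Suppose that the marks of the functions in $\mathcal R$ realize all sign patterns on some $d$ of the lines. One class $\mathcal A$ then realizes at least $2^{d/2}$ patterns, so it realizes all patterns on some set $S$ of $n$ lines. This gives $\operatorname{Rad}(\psi\circ\mathcal A,S)\ge kn/4$, which contraction rules out.

Group the mark vectors of $\mathcal R$ according to their sets of unmarked coordinates. Each group has VC dimension less than $d$. Orient its one-inclusion graph with outdegrees at most $d$. Call $i$ *bad* for $f\in\mathcal R$ if an edge in direction $i$ leaves the mark vector of $f$.

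If $f,f^{(i)}\in\mathcal R$ have opposite marks at $\ell_i$, then $i$ is bad for one of them. Both have distribution $\pi$, and each function has at most $d$ bad indices. Each shift therefore contributes at most $2d$ to the sum. □

For the second result, let $T_1,\dots,T_M\subset\tilde X$ be an ordered list of measurable sets, and let $f_0$ be integrable and integer valued. Consider the targets

$$f_\sigma=f_0+\sum_i\sigma_i1_{T_i},\qquad\sigma\in\{\pm1\}^M.$$

Put $W_i=\sum_{l\ge i}1_{T_l}$, $W=W_1$, and $U=\{W>0\}$. Given numbers $\beta_i>0$, define

$$\Delta=\sum_i\beta_i^{1/2}\int_{T_i}W_i^{-3/2},\qquad \mathcal E=\sum_i\beta_i^{-2}\sum_{l\ge i}P(T_i\cap T_l)^2. \tag{2}$$

**Lemma 2:** For each $C_0\ge1$ there are $c_0,\Gamma_0>0$ with the following property. Suppose that $A>0$, $\Gamma\ge\Gamma_0$, $m$ is a positive integer, and

$$\int W\ge A,\qquad\int W^2\le C_0\Gamma A,\qquad P(U)+\Delta+m\mathcal E\le C_0A/\Gamma. \tag{3}$$

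Then any learner that estimates every $f_\sigma$ to within $c_0A/\sqrt\Gamma$ in $L^1$, with probability at least $3/4$, uses more than $c_0m$ samples.

*Proof:* Let $\sigma$ be uniform, and let $H_m$ be the conditional entropy of $m$ labels given their lines.

*Step 1: the entropy of the labels.* By the chain rule, $H_m=\sum_iI(\sigma_i;\mathcal D_i)$, where $\mathcal D_i$ consists of the labeled sample and $\sigma_1,\dots,\sigma_{i-1}$. For any function $Z$ of $\mathcal D_i$, Pinsker's inequality [8] gives

$$2I(\sigma_i;\mathcal D_i)\ge E\big(E[\sigma_i\mid\mathcal D_i]^2\big)\ge2E\sigma_iZ-EZ^2.$$

Take $u_i=1_{T_i}/(W_i+\beta_i)$ and

$$Z=\sum_{t=1}^mu_i(\ell_t)\sum_{l\ge i}\sigma_l1_{T_l}(\ell_t).$$

The inner sum is determined by $\mathcal D_i$. We have $E\sigma_iZ=m\int u_i$ and

$$EZ^2\le m\int u_i^2W_i+m^2\sum_{l\ge i}\Big(\int_{T_l}u_i\Big)^2\le m\int u_i+\frac{m^2}{\beta_i^2}\sum_{l\ge i}P(T_i\cap T_l)^2.$$

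On $T_i$ we have $u_i\ge W_i^{-1}-\beta_i^{1/2}W_i^{-3/2}$. At any line, the sum of $1/W_i$ over the sets $T_i$ containing it is $\sum_{j=1}^W1/j\ge\log(1+W)$. Hence, for every sample size,

$$2H_m\ge m\int\log(1+W)-m\Delta-m^2\mathcal E. \tag{4}$$

*Step 2: the uncertainty at a new line.* Let $H(\ell)$ be the conditional entropy of $f_\sigma(\ell)$ given $m$ labeled samples. An integer variable of variance $v$ has entropy at most $\frac12\log(2\pi e(v+\frac1{12}))$ [8]. Applied to the binomial distribution, this gives

$$H(\ell)\le H(f_\sigma(\ell))\le\bar H(\ell):=\tfrac12\log(1+W(\ell))+1_U(\ell).$$

Subadditivity gives $H_m\le m\int\bar H$ and $H_{2m}-H_m\le m\int H$. Using (4) with $2m$ samples, we obtain

$$\int(\bar H-H)\le2P(U)+\Delta+2m\mathcal E\le2C_0A/\Gamma.$$

By (3), the integral of $W$ over $\{W\ge\Gamma/(2C_0)\}$ is at least $A/2$. By Cauchy–Schwarz, this set has measure at least $A/(4C_0\Gamma)$. By Markov's inequality, $\bar H-H\le16C_0^2$ on at least half of it. Thus, on a set of measure at least $A/(8C_0\Gamma)$, the entropy $H$ is at least $\frac12\log\Gamma$ minus a constant depending on $C_0$.

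An integer variable with mean absolute value $\mu$ has entropy at most $1+\log(1+2\mu)$, as comparison with the weights $e^{-|z|/\mu}$ shows. Apply this to $f_\sigma(\ell)-\hat f(\ell)$, where $\hat f$ is an integer-valued estimate based on $m$ samples. For $\Gamma\ge\Gamma_0$, it follows that

$$E\|\hat f-f_\sigma\|_1\ge c_1\rho,\qquad\rho=A/\sqrt\Gamma, \tag{5}$$

where $c_1>0$ depends only on $C_0$. Rounding at most doubles an error, so (5) holds for real-valued estimates after halving $c_1$.

*Step 3: passage to the PAC criterion.* Put $\zeta=\|f_\sigma-f_0\|_1$. By (3) and Cauchy–Schwarz, $\int W\le C_0A$, and so

$$E\zeta^2\le P(U)\int W\le C_0^2\rho^2.$$

Suppose that $\hat f$ has error at most $\epsilon$ with probability at least $1-\delta$. Replace it by $f_0$ whenever $\|\hat f-f_0\|_1>\epsilon+\rho/\sqrt\delta$. The new error is at most $\epsilon$ outside an event of probability $(1+C_0^2)\delta$, and it never exceeds $\epsilon+\rho/\sqrt\delta+\zeta$. Its expectation is therefore at most $\epsilon+O(C_0^2\sqrt\delta\,\rho)$.

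For a small enough $\delta$ depending only on $C_0$, (5) forces $\epsilon\ge c_1\rho/2$. Raising the confidence from $3/4$ to this $1-\delta$ costs constant factors in accuracy and sample size, which proves the lemma. □

## IV. Learning Curves of Bounded Turn and Length at the Optimal Rate

### A. Describing a Curve by Tiles

A *state* is a pair $z=(p,\theta)\in\mathbb R^2\times\mathbb R$. Put $\tau(\theta)=(\cos\theta,\sin\theta)$ and $\nu(\theta)=(-\sin\theta,\cos\theta)$. Traverse a polygon $c\in C_{K,L}$ by moving along its edges and pausing at each vertex to rotate. This gives a continuous path $z(t)=(p(t),\theta(t))$, $0\le t\le1$, with $\theta(0)\in[0,2\pi)$ and

$$\dot p=v\,\tau(\theta),\qquad0\le v\le2L,\qquad|\dot\theta|\le2K.$$

The time interval splits into $\lceil2K\rceil$ *stretches*, on each of which $\theta$ varies by at most one. Within a stretch, every chord is at least $\cos1$ times as long as its arc. In particular, every curve in $X$ of turn at most $K$ has length $O(1+K)$.

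Let $n\ge n_0(K,L)\ge\max(2,2K)$ be a power of two. Put $\alpha=2K/n$ and $z_i=(p_i,\theta_i)=z(i/n)$. Let $l_a$ be the length traveled during $[a/n,(a+1)/n]$. For $0\le i\le n$, set

$$\mu_i=\sum_a2^{-|i-a|}l_a,$$

and let $\lambda_i$ be the least number of the form $2^j$, $j\in\mathbb Z$, that is at least $\max(\mu_i,L/n^2)$. Then

$$l_i\le\lambda_i,\qquad\lambda_{i+1}/\lambda_i\in\{\tfrac12,1,2\},\qquad\sum_i\lambda_i\lesssim L.$$

Round $\theta_i$ to a nearest multiple $\tilde\theta_i$ of $\alpha$. Then round $p_i$ to a nearest point $\tilde p_i$ of the lattice $\lambda_i\mathbb Z\,\tau(\tilde\theta_i)+\alpha\lambda_i\mathbb Z\,\nu(\tilde\theta_i)$. Write $\tilde z_i=(\tilde p_i,\tilde\theta_i)$.

**Definition 2:** *Codes and Tiles:* The *code* of $c$ at level $n$ is the sequence $(\lambda_i,\tilde z_i)_{i=0}^n$. Its $i$th *box* consists of the states satisfying

$$|\theta-\tilde\theta_i|\le10\alpha,\qquad|p-\tilde p_i|\le10\lambda_i,\qquad|(p-\tilde p_i)\cdot\nu(\tilde\theta_i)|\le10\alpha\lambda_i.$$

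For a line $(u,r)$, put $s(z)=\operatorname{sgn}(p\cdot u-r)$ and $e(z)=\operatorname{sgn}(\tau(\theta)\cdot u)$, with $\operatorname{sgn}0=1$. The *tile* $T_{n,i}$ is the set of lines for which neither $s$ nor $e$ is constant on the $i$th box. Finally, $w_n=\sum_{i<n}1_{T_{n,i}}$.

The tiles at level $n$ depend only on the code at that level. Since $|\nu(\theta)-\nu(\theta')|\le|\theta-\theta'|$, the $i$th box contains $\tilde z_{i+1}$ and all $z(t)$ with $i/n\le t\le(i+1)/n$.

**Lemma 3:** There is an absolute integer $b$ such that, for $n\ge n_0$, at most $2^{bn}$ codes occur at level $n$. Moreover,

$$\int w_n\lesssim\frac V{n^2},\qquad\int w_n^2\lesssim\frac{V(1+K)\log n}{n^2}.$$

*Proof:* For fixed $K$ and $L$, the first entry of a code has polynomially many values in $n$. Given entry $i$, there are $O(1)$ choices of $\lambda_{i+1}$ and $\tilde\theta_{i+1}$. For each choice, the $i$th box allows $O(1)$ lattice points $\tilde p_{i+1}$. This proves the count.

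Every line in $T_{n,i}$ satisfies

$$|\tau(\tilde\theta_i)\cdot u|\le10\alpha,\qquad|\tilde p_i\cdot u-r|\le110\,\alpha\lambda_i.$$

Hence $P(T_{n,i})\lesssim\alpha^2\lambda_i$, which gives the first integral bound.

A line in both $T_{n,i}$ and $T_{n,j}$ also satisfies $|(\tilde p_i-\tilde p_j)\cdot u|\lesssim\alpha(\lambda_i+\lambda_j)$. For each direction, $r$ is confined to an interval of length $O(\alpha\min(\lambda_i,\lambda_j))$. Therefore

$$P(T_{n,i}\cap T_{n,j})\lesssim\frac{\alpha^2\lambda_i\lambda_j}{|p_i-p_j|+\lambda_i+\lambda_j}. \tag{6}$$

Pairs with $\min(\mu_i,\mu_j)<L/n^2$ contribute $O(\alpha^2L)$ in total. For the other pairs we may replace $\lambda$ by $\mu$ in (6), and the denominator then lies in $[L/n^2,3L]$.

For any point $p$ and any $\rho>0$, we claim that

$$\sum_{j:\ |p_j-p|\le\rho,\ \mu_j\le\rho}\mu_j\lesssim(1+K)\rho. \tag{7}$$

Within one stretch, let $j_1$ and $j_2$ be the first and last indices in this sum. The arc between them has length $O(\rho)$. The definition of $\mu_j$ gives

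$$\sum_{j=j_1}^{j_2}\mu_j\le3\sum_{j_1\le a<j_2}l_a+2\mu_{j_1}+2\mu_{j_2}\lesssim\rho.$$

Summing over the stretches proves (7).

For fixed $i$, divide the denominators into $O(\log n)$ dyadic ranges. By (7), each range contributes $O(\alpha^2\mu_i(1+K))$ to the sum of (6). Summing over $i$ finishes the proof. □

Define the approximate count

$$f_{c,n}=\tfrac12\sum_{i<n}|s(z_{i+1})-s(z_i)|.$$

At a line that avoids the vertices of $c$, it equals $f_c$ for all sufficiently large $n$. We disregard the null set of remaining lines.

**Lemma 4:** With $N$ running over powers of two,

$$f_c=f_{c,n}+\sum_{N\ge n}\sum_{l<N}g_{N,l},\qquad f_{c,n}=F+g_*+\sum_{i<n}g_i. \tag{8}$$

Here $F$ depends only on the code at level $n$, and all the functions $g$ belong to $\mathcal G$. The function $g_i$ vanishes outside $T_{n,i}$. The function $g_{N,l}$ is nonnegative and vanishes outside $T_{N,l}\cap T_{n,i(l)}$, where $i(l)=\lfloor ln/N\rfloor$.

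*Proof:* Let $g_{N,l}$ be the increase in the count when the midpoint of $[l/N,(l+1)/N]$ is inserted. It equals $2$ if $s$ at the midpoint differs from $s$ at both ends, and it equals $0$ otherwise. In the first case $p(t)\cdot u$ both increases and decreases on the interval. Neither $s$ nor $e$ is then constant there, so the line belongs to both tiles.

Put $G(z,z')=\frac12e(z)(s(z')-s(z))$, and define

$$F=\sum_{i<n}G(\tilde z_i,\tilde z_{i+1}),\qquad g_*=G(\tilde z_n,z_n)-G(\tilde z_0,z_0),$$

$$g_i=\tfrac12|s(z_{i+1})-s(z_i)|-G(\tilde z_i,\tilde z_{i+1})+G(\tilde z_i,z_i)-G(\tilde z_{i+1},z_{i+1}).$$

The second identity in (8) follows by telescoping. If $s$ is constant on the $i$th box, every term of $g_i$ is zero. If $e$ is constant on it, then $e\,p(t)\cdot u$ is nondecreasing on the $i$th interval. Thus $|s(z_{i+1})-s(z_i)|=e\,(s(z_{i+1})-s(z_i))$, and the terms of $g_i$ cancel. □

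In particular, $0\le f_c-f_{c,n}\le2\sum_{N\ge n}w_N$. Lemma 3 then gives

$$\|f_c-f_{c,n}\|_1\lesssim\frac V{n^2},\qquad\|f_c-f_{c,n}\|_2^2\lesssim\frac{V(1+K)\log n}{n^2}. \tag{9}$$

### B. A Sufficient Sample Size

Let $m$ be large. Throughout this subsection, put

$$\Gamma=(1+K)\log m,\qquad n_*=(mV/\Gamma)^{1/3},\qquad\omega(Y)=\max(Y,1/Y)^\gamma.$$

For a polygon $c\in C_{K,L}$, define a function on lines by

$$\Psi_c=\frac1{C_1}\sum_{N\ge n_0}\frac{N^2}{V\,\omega(N/n_*)}\Big(w_N+\frac{w_N^2}\Gamma\Big),$$

where $N$ runs over powers of two. We have $\log N/\log m\le1+|\log(N/n_*)|$. By Lemma 3, the absolute constant $C_1$ can therefore be chosen so that $\int\Psi_c\le1$.

Call $c$ *regular* for the lines $\ell_1,\dots,\ell_{m+1}$ if $\sum_i\Psi_c(\ell_i)\le200m$.

**Lemma 5:** Fix $m+1$ lines and a level $n\ge n_0$. Let $\mathcal A$ consist of the functions $f_c$ for finitely many regular polygons with a common code at level $n$. For every set $S$ of $n$ of the lines,

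$$\operatorname{Rad}(\mathcal A,S)\lesssim\sqrt n+n\sqrt\Gamma\,\min(y^{-4/5},y^{-7/5}),\qquad y=n/n_*.$$

*Proof:* Let $N\ge n$ and $Y=N/n_*$. Regularity and the identity $mV=\Gamma n_*^3$ give

$$\sum_Sw_N\lesssim\Gamma n_*\,\omega(Y)Y^{-2},\qquad\sum_Sw_N^2\lesssim\Gamma^2n_*\,\omega(Y)Y^{-2}.$$

Combine the first bound with Cauchy–Schwarz applied to the second. For each of the polygons, we get $\sum_Sw_N\le I_N$, where

$$NI_N=C\,\Gamma n_*^2\,a(Y),\qquad a(Y)=\omega(Y)\min(Y^{-1},\sqrt y),$$

and $C$ is absolute.

We bound the terms of (8) separately. The fixed function $F$ contributes zero, and $g_*$ contributes $O(\sqrt n)$ by (1). Put $d_i=|S\cap T_{n,i}|$ and $\xi_i=\xi(S\cap T_{n,i})$. These do not depend on the member of $\mathcal A$.

Let $t_l$ count the lines of $S$ at which $g_{N,l}\ne0$. Then $\sum_lt_l\le I_N$ and $\sum_ld_{i(l)}\le(N/n)I_n$. By (1) and Hölder's inequality,

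$$\sum_{l<N}\Big|\sum_{\ell\in S}\sigma_\ell\,g_{N,l}(\ell)\Big|\le\Big(\frac Nn\sum_{i<n}\xi_i^2\Big)^{1/2}I_N^{1/2-\gamma}\Big(\frac NnI_n\Big)^\gamma.$$

The functions $g_i$ obey the same bound with $N=n$. Taking expectations gives

$$\operatorname{Rad}(\mathcal A,S)\lesssim\sqrt n+\sqrt\Gamma\,n_*\sum_{Y=y,2y,4y,\dots}a(Y)^{1/2-\gamma}a(y)^\gamma(Y/y)^{2\gamma}.$$

If $y\ge1$, then $a(Y)=Y^{\gamma-1}$. The terms decrease geometrically, and their sum is $O(y^{(\gamma-1)/2})=O(y^{-2/5})$.

If $y<1$, then $a(Y)\le y^{1/2-\gamma}$ for $y\le Y\le y^{-1/2}$. These terms sum to $O(y^{1/4-7\gamma/2})=O(y^{1/5})$. Beyond $y^{-1/2}$ the terms again decrease geometrically, so the whole sum is $O(y^{1/5})$.

Substituting $n_*=n/y$ proves the lemma. □

**Theorem 1:** For all large $m$, there is a learner that uses $m$ samples and returns a polygon $\hat c\in C_{K,L}$ such that, for every $c\in C_{K,L}$, with probability at least $3/4$,

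$$d_P(c,\hat c)\lesssim V^{1/3}\big((1+K)\log m\big)^{1/6}m^{-2/3}.$$

*Proof:* The right side equals $\sqrt\Gamma\,n_*/m$. Let $\mathcal C\subset C_{K,L}$ be a finite $m^{-2}$ cover consisting of polygons, and let $\pi$ be any distribution on $\mathcal C$. Draw the target $c$ from $\pi$. Let the learner draw $c'$ from the posterior distribution given the $m$ samples. Each of $c$ and $c'$ separately has distribution $\pi$ and is independent of the lines. By Markov's inequality, the event

$$\Omega=\Big\{\sum_{i\le m}\Psi_c(\ell_i)\le100m\ \text{ and }\ \sum_{i\le m}\Psi_{c'}(\ell_i)\le100m\Big\}$$

has probability at least $0.98$.

Draw one more line, and put $Z=|f_c(\ell_{m+1})-f_{c'}(\ell_{m+1})|$. The probability that $\Omega$ holds but one of the two polygons is not regular for the $m+1$ lines is at most $2/(100m)$.

Let $k\in\{1,2,4,\dots\}$ with $k\le m^{1/4}$, and put $\kappa=k/\sqrt\Gamma$. Let $n_k$ be the least power of two that is at least

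$$C_2\,n_*\min(\kappa^{-5/4},\kappa^{-5/7}).$$

Since $5/16<1/3$, these levels tend to infinity with $m$, uniformly in $k$. For a large enough absolute constant $C_2$, the bound of Lemma 5 at level $n_k$ is less than $kn_k/4$. Apply Lemma 1 to the regular polygons of $\mathcal C$, grouped by their codes. Then average over the lines, which play symmetric roles. The result is

$$\Pr(\Omega,\ k\le Z<2k)\lesssim n_k/m.$$

Since $Z$ is an integer,

$$E\big[Z;\ \Omega,\ Z\le m^{1/4}\big]\lesssim\sum_k\frac{kn_k}m\lesssim\frac{\sqrt\Gamma\,n_*}m\sum_k\min(\kappa^{-1/4},\kappa^{2/7})\lesssim\frac{\sqrt\Gamma\,n_*}m.$$

For the larger values of $Z$, choose a power of two $N$ in $(m^{1/4}/4,\,m^{1/4}/2]$. Since $f_{c,N}\le N$, (9) gives

$$\int_{\{f_c\ge2N\}}f_c\le\frac2N\|f_c-f_{c,N}\|_2^2\lesssim V\Gamma m^{-3/4}.$$

The same holds for $c'$, and $Z$ is at most the larger of the two counts. These values therefore contribute $o(m^{-2/3})$. We conclude that $E[d_P(c,c');\Omega]\lesssim\sqrt\Gamma\,n_*/m$.

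By Markov's inequality, there is an absolute $C_3$ such that every prior admits a learner whose error exceeds $C_3\sqrt\Gamma\,n_*/m$ with probability at most $0.1$. The vectors of failure probabilities of randomized learners form a convex subset of $\mathbb R^{\mathcal C}$. Suppose it contained no vector with all coordinates below $0.2$. A separating hyperplane would then give a prior under which every learner fails with probability at least $0.2$, a contradiction. Hence one learner fails with probability less than $0.2$ on every target in $\mathcal C$.

An arbitrary target is within $m^{-2}$ of a member of $\mathcal C$. Counts are integers, so the two curves produce the same $m$ labels with probability at least $1-1/m$. The theorem follows. □

### C. A Family of Curves That Is Hard to Learn

We first construct an unscaled configuration. Until the proof of Theorem 2, lines are written $y=ax+b$, and $|\cdot|$ and all integrals refer to the measure $da\,db$. The *section* of a set of lines at slope $a$ is the set of its intercepts at that slope.

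Let $R=\max(1,\lfloor K/(4\pi)\rfloor)$, so that $R\asymp1+K$. For a large integer $Q$, put

$$B=Q^3,\qquad n=QB,\qquad D=4B/R,\qquad\Gamma=R\log Q,\qquad J=[-3B,3B].$$

*Cells.* A cell has a type $j\ge1$ and a phase $\chi\in[0,2)$. Put $h=h_j=4^{-j}$. The cell is a polygon inscribed in the parabola $y=x^2/2$, $0\le x\le1$. It has optional vertices at the abscissas

$$t=(1+\chi+2i)h,\qquad0\le i\le\frac1{2h}-2,$$

and compulsory vertices at $0$, $1$, and all the points $t\pm h$.

Including the optional vertex at $t$ raises the count by two on the lines that pass above it and below both of its neighbors. Up to a null set, it changes no other count. In this subsection, that set of lines is called a *tile*. Its section at slope $a$ has length

$$h\,(h/2-|a-t|)_+,$$

so its measure is $h^3/4$. The tiles of a cell have disjoint ranges of slopes inside $(h/2,1-h/2)$, and their intercepts lie in $(-1/2,1/2)$. If $\chi$ is uniform and $a\in[h,1-h]$, their sections at slope $a$ have expected total length

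$$\frac1{2h}\int_h^{1-h}h\,(h/2-|a-t|)_+\,dt\ge\frac{h^2}{16}. \tag{10}$$

*Blocks.* A block consists of $B$ copies of one cell, translated by $(2i,-i)$ for $0\le i<B$. Optional vertices may be chosen separately in each copy. The $i$th translation changes intercepts by $-(1+2a)i$. Hence the tiles of a block are disjoint, and their sections lie in $J$.

Take $Q$ independent blocks. Each has a uniform phase and, independently, has type $j$ with probability $2^{-j}$. Translate block $q$ by $(qD,DS_q)$, where $(S_q)$ is an independent random walk with standard Cauchy steps. Relative to block $q$, the line $(a,b)$ has intercept $b+aqD-DS_q$.

The next lemma shows that a line passing through one block is unlikely to miss most of the opportunities offered by the others.

**Lemma 6:** Fix $a\in[0,1]$ and $0<p\le6$. Let $Z_1,\dots,Z_Q$ be independent, identically distributed random subsets of $J$, independent of the walk, with expected length at least $pB$. For $v\in J$, let $N_q(v)$ count the indices $q'\ne q$ such that

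$$v+a(q'-q)D-D(S_{q'}-S_q)\in Z_{q'}.$$

For large $Q$, uniformly in $a$ and $p$, we have $EN_q(v)\lesssim\Gamma$ and

$$\frac1Q\sum_q\sup_{v\in J}E\,(1+N_q(v))^{-\kappa}\lesssim(p\Gamma)^{-\kappa}+\min\big(1,(p\log Q)^{-2}\big)\qquad(\kappa=1,\ 3/2).$$

*Proof:* Extend the walk and the sets to all integer indices. Call the event for $q'=q+i$ a *hit at step $i$*. For $|i|\ge R$, the position at step $i$ is Cauchy with scale $|i|D\ge4B$ and center $v+aiD$. Its density on $J$ is therefore $\asymp1/(|i|D)$. It follows that

$$pR/|i|\lesssim\Pr(\text{hit at step }i)\lesssim R/|i|.$$

Summing, and allowing $2R$ for the remaining steps, gives $EN_q(v)\lesssim\Gamma$.

We next use a last-exit argument. Let $M=\lfloor\sqrt Q\rfloor$ and $t\ge1$. Let $\varphi(v)$ be the probability of fewer than $t$ hits at steps $R,\dots,M$. For any two starting points in $J$, the densities of the position at step $R$ have a bounded ratio on the whole real line. Thus $\sup_J\varphi\lesssim\inf_J\varphi$.

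Call a hit at a step $i\in[R,M]$ *late* if there are fewer than $t$ hits at steps $i+R,\dots,i+M$. Counting from the first late hit shows that there are at most $t+R$ late hits. The Markov property now gives

$$t+R\gtrsim\inf_J\varphi\sum_{i=R}^M\frac{pR}i\gtrsim p\Gamma\,\inf_J\varphi.$$

The same argument applies to the negative steps, which are independent of the positive steps. The indices $q$ within $M$ of an end of $[1,Q]$ form a fraction $O(Q^{-1/2})\lesssim(R/(p\Gamma))^2$ of all indices. Consequently,

$$\frac1Q\sum_q\sup_{v\in J}\Pr(N_q(v)<t)\lesssim\min\Big(1,\frac{(t+R)^2}{(p\Gamma)^2}\Big).$$

Integrating against $\kappa t^{-\kappa-1}\,dt$ over $[1,\infty)$ proves the lemma. □

List all the tiles in order of increasing type, breaking ties by block and by position in the block. For a tile of type $j$, use the weight

$$\beta=2^{-j/4}p_j\Gamma,\qquad p_j=32^{-j}.$$

Define $W_i$, $W$, $U$, $\Delta$, and $\mathcal E$ as in Section III, with $da\,db$ in place of $P$.

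**Lemma 7:** For large $Q$, there is a realization in which all steps of the walk have size at most $Q^2$ and

$$\int W\gtrsim n,\qquad\int W^2\lesssim\Gamma n,\qquad|U|+\Delta\lesssim n/\Gamma,\qquad\mathcal E\lesssim n/\Gamma^2.$$

*Proof:* We first prove the upper bounds in expectation.

*The quantities $\int W^2$ and $|U|$.* Take $Z_q=J$ in Lemma 6. At any line, $W$ is at most the number of blocks relative to which the intercept lies in $J$. Changing variables to these relative intercepts gives

$$\int W^2\le\sum_q\int_0^1\!\!\int_J(1+N_q(v))\,dv\,da,\qquad|U|\le\sum_q\int_0^1\!\!\int_J\frac{dv\,da}{1+N_q(v)}.$$

The expectations are $O(\Gamma n)$ and $O(n/\Gamma+n/\log^2Q)$. The latter is $O(n/\Gamma)$ once $\log Q\ge R$.

*The quantity $\Delta$.* A line in a tile of type $j$ has slope $a\in[h_{j+1},1-h_{j+1}]$. For such a slope, let $Z_q$ be the section of the union of the untranslated tiles of block $q$ if that block has type $j+1$. Otherwise let $Z_q$ be empty. By (10), its expected length is $\gtrsim p_jB$.

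Suppose that a line lies in a tile $T_i$ of type $j$ in block $q$, with relative intercept $v$. Tiles of type $j+1$ come later in the list, so $W_i\ge1+N_q(v)$. The variable $N_q(v)$ is independent of the type and phase of block $q$. That block has type $j$ with probability $2^{-j}$, and its sections then have length at most $Bh_j^2$. Since $2^{-j}h_j^2=p_j$, Lemma 6 gives

$$E\sum_{i\text{ of type }j}\int_{T_i}W_i^{-3/2}\lesssim np_j\Big[(p_j\Gamma)^{-3/2}+\min\big(1,(p_j\log Q)^{-2}\big)\Big].$$

The minimum is at most

$$(p_j\log Q)^{-3/2-1/50}=(p_j\Gamma)^{-3/2}\,2^{j/10}\,R^{3/2}(\log Q)^{-1/50},$$

and $R^{3/2}(\log Q)^{-1/50}\le1$ for large $Q$. Multiplying by $\beta^{1/2}$ and summing over types, we obtain

$$E\Delta\lesssim\frac n\Gamma\sum_j2^{-j/8+j/10}\lesssim\frac n\Gamma.$$

*The quantity $\mathcal E$.* Condition on all types and phases. Fix a tile $T_i$ of type $j$, and write $h=h_j$. For $l\ge i$, every line of $T_l$ passes above the corresponding optional vertex by at most $h^2/2$. If the optional vertices of $T_i$ and $T_l$ are at horizontal distance $x$, a change of variables gives

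$$|T_i\cap T_l|\le\min\Big(\frac{h^3}4,\frac{h^4}{4x}\Big)\lesssim\frac{h^3}{1+x}.$$

The vertical displacement between two different blocks has density at most $1/D$. The tiles of one cell have sections of total length at most one. Hence, for any cell in another block, the expected sum of $|T_i\cap T_l|$ over its tiles is at most $|T_i|/D$. The sum of $1/(1+x)$ over the cells of a block is $O(\log B)$. Within the block of $T_i$, only $l=i$ contributes. Thus

$$E\sum_{l\ge i}|T_i\cap T_l|^2\lesssim h^6\Big(1+\frac{Q\log B}D\Big)\lesssim h^6.$$

The expected number of tiles of type $j$ is at most $n2^{-j}/h_j$. Since $h_j^5=p_j^2$,

$$E\,\mathcal E\lesssim\sum_j\frac{n\,2^{-j}h_j^5}{2^{-j/2}p_j^2\,\Gamma^2}\lesssim\frac n{\Gamma^2}.$$

*Choice of a realization.* With probability at least $4/5$, none of these four quantities exceeds 20 times its expectation. With probability at least $1/2$, at least half of the blocks have type one, and then $\int W\ge n/512$. Some step exceeds $Q^2$ in size with probability at most $1/Q$. A realization with all the stated properties therefore exists. □

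**Theorem 2:** Let $L\le1+K$, and let $\epsilon$ be small. Suppose that, for every $c\in C_{K,L}$, a learner returns a function $\hat f$ satisfying $\|\hat f-f_c\|_1\le\epsilon$ with probability at least $3/4$. Then its sample size is

$$\gtrsim\sqrt V\,(1+K)^{1/4}\,\epsilon^{-3/2}\log^{1/4}(1/\epsilon).$$

*Proof:* Take the realization of Lemma 7. For each residue class of $q$ modulo $R$, join the cells of the corresponding blocks from left to right by segments. Call the resulting polygon a *pass*.

A block has width less than $2B$, and $RD=4B$. Consecutive blocks of a pass are therefore separated horizontally by at least $2B$, and their heights differ by $O(BQ^2)$. Each pass is the graph of a function. For every choice of optional vertices, the total variation of the slopes, summed over all passes, is $O(n+Q\cdot Q^2)=O(n)$.

Join the passes into one polygon using $R-1$ further segments. For large $Q$, this polygon has width at most $5n/R$, total horizontal travel at most $10n$, and total vertical travel $O(nQ^2)$. Apply the map

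$$(x,y)\mapsto(\lambda x,\alpha\lambda y),\qquad\alpha=c_2K/n,\quad\lambda=c_2L/n,$$

where $c_2$ is a small absolute constant. The image has turn at most

$$O(c_2K)+2\pi(R-1)\le K.$$

Its width is at most $5c_2L/R\le1$, and its horizontal travel is at most $L/2$. Its vertical travel is $O(KL/Q^2)$, which tends to zero. After a common translation, every choice of optional vertices therefore gives a member of $C_{K,L}$. The counting functions of these curves have the form $f_0+\sum_i\sigma_i1_{T_i}$ of Section III.

The scaling sends $(a,b)$ to $(\alpha a,\alpha\lambda b)$. In slope and intercept coordinates, $P$ has density $\frac14(1+a^2)^{-3/2}$. All lines in the scaled tiles meet $X$ and have slope at most one. Measures of subsets of tiles are thus multiplied by a factor comparable to

$$\eta=\alpha^2\lambda\asymp V/n^3.$$

By Lemma 7, condition (3) holds with an absolute $C_0$, with $A\asymp\eta n$, and with $m=\lfloor\Gamma/\eta\rfloor$. Lemma 2 shows that, for an absolute $c_3>0$, accuracy

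$$\epsilon_Q=\frac{c_3V}{n^2\sqrt\Gamma}$$

requires $\gtrsim\Gamma n^3/V\asymp\sqrt V\,\Gamma^{1/4}\epsilon_Q^{-3/2}$ samples.

Choose the largest $Q$ with $\epsilon_Q\ge\epsilon$. For small $\epsilon$, we have $\epsilon_Q\asymp\epsilon$ and $\Gamma\asymp(1+K)\log(1/\epsilon)$. □

### D. The Sample Complexity and Its Relation to Metric Entropy

The two bounds combine to give the main result.

**Theorem 3:** There are absolute constants $c,C>0$ with the following property. Let $K,L>0$, and put $L_*=\min(L,1+K)$ and

$$\Phi(\epsilon)=K(1+K)^{1/4}L_*^{1/2}\,\epsilon^{-3/2}\log^{1/4}(1/\epsilon).$$

There is $\epsilon_0(K,L)>0$ such that, for all $0<\epsilon\le\epsilon_0$ and $0<\delta\le1/4$,

$$c\,\Phi(\epsilon)\le m^*(\epsilon,\delta)\le C\,\Phi(\epsilon)\log(1/\delta).$$

*Proof:* The length bound in Section IV-A gives $C_{K,L_*}\subset C_{K,L}$ and $C_{K,L}=C_{K,L'}$ for some $L'\asymp L_*$. Theorem 2, applied to $C_{K,L_*}$, gives the lower bound.

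Apply Theorem 1 to $C_{K,L'}$, with $m$ a large absolute multiple of $\Phi(\epsilon)$. For small $\epsilon$, we have $\log m\le2\log(1/\epsilon)$, so the accuracy is at most $\epsilon/3$. Raising the confidence as in Section II gives the upper bound. □

The same constructions determine the metric entropy. Let $N(\epsilon)$ be the least size of an $\epsilon$ cover of $C_{K,L}$ in the distance $d_P$. The bound on $\log N(\epsilon)$ in [12, Theorem 6] has order $K^2L\,\epsilon^{-1}\log(1/\epsilon)$.

**Theorem 4:** For small $\epsilon$,

$$\log N(\epsilon)\asymp K\sqrt{L_*/\epsilon}.$$

*Proof:* As above, it suffices to prove the upper bound $\sqrt{V/\epsilon}$ for all $L$ and the same lower bound for $L\le1+K$.

Group the polygons by their codes at level $n$ and by the grid squares of side $\epsilon$ that contain their two endpoints. Within a group, Crofton's formula shows that the functions $g_*$ differ by $O(\epsilon)$ in $L^1$. By (8), (9), and Lemma 3, each group has diameter $O(V/n^2+\epsilon)$. There are $O(2^{bn}\epsilon^{-4})$ groups. Taking $n\asymp\sqrt{V/\epsilon}$ and adjusting $\epsilon$ by a constant factor gives the upper bound.

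For the lower bound, take $R$ blocks of type one, each with any large number $B$ of cells. Translate block $q$ by $(0,7Bq)$, so that all $n=RB$ tiles are disjoint. Treat each block as a pass, and join and scale as in Theorem 2. Each tile then has measure $\asymp V/n^3$. A greedy packing of the cube gives $\exp(c'n)$ choices of optional vertices at pairwise Hamming distance at least $n/4$, with $c'>0$ absolute. The corresponding curves are at pairwise distance $\gtrsim V/n^2$. Take $n$ to be a small multiple of $\sqrt{V/\epsilon}$. □

## V. Discussion

Theorem 3 replaces the sample size $\epsilon^{-5}\log(1/\epsilon)$ of [12] by $\epsilon^{-3/2}\log^{1/4}(1/\epsilon)$. For fixed confidence and small $\epsilon$, it also shows that the dependence on accuracy, length, and turn is optimal up to a constant factor.

For binary concepts with exact labels and a known distribution, a sample size of order $\epsilon^{-1}\log N(\epsilon/2)$ suffices at fixed confidence. Theorems 3 and 4 show that intersection counts require more, by a factor of order $((1+K)\log(1/\epsilon))^{1/4}$. This factor is present for every $K>0$. For small $K$ the hard curves consist of a single pass, so it already appears for graphs of functions that are nearly straight.

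Several questions remain. We have not determined the best dependence on $\delta$. The threshold $\epsilon_0(K,L)$ supplied by our lower bound is very small when $K$ is large, and other rates may hold when $K$ grows with $1/\epsilon$. Finally, the learner of Theorem 1 comes from a minimax argument over a large finite cover, so it does not answer the question in [12] of learning these curves in polynomial time.
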